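# Exploration by randomized activation in irreversible reinsurance: sharp low-temperature bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much exploration the two-stage randomization of singular controls of Liang, Luo and Yu can deliver as the temperature $\lambda$ tends to zero. In their irreversible reinsurance problem, a reflection strategy is switched on at a random time, chosen as an equilibrium of a time-inconsistent outer problem. We assume that the initial exposure lies below the reinsurance boundary. The entropy is concave, is not maximized at full activation, and has at most polylogarithmic slope there; the Shannon and cumulative residual entropies qualify.

In every equilibrium, the agent never strictly prefers to activate fully at once. Among all strategies with this property, including mixed and history-dependent ones, the largest probability that the randomized trajectory ever differs from the non-randomized one is
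$$\exp\Big\{-(1+o(1))\frac{\ln^2(1/\lambda)}{2\kappa}\Big\},\qquad \kappa=1+\sqrt2+\ln(1+\sqrt2).$$
For memoryless rules the same formula holds with $\ln(1+\sqrt2)$ in place of $\kappa$. Both rates are attained by explicit mild equilibria, that is, rules under which no additional immediate activation is profitable. In particular, under a polynomially decaying temperature only finitely many episodes explore.

## 1 Introduction

Entropy regularization is the usual source of exploration in continuous-time reinforcement learning (RL); see Wang et al. (2020). For optimal stopping it has been placed on the stopping intensity by Dong (2024), and on the cumulative stopping probability by Dianetti et al. (2024).

Singular control has proved harder to randomize. The algorithms of Liang et al. (2025a) and Luo and Yu (2026) use deterministic control laws. Liang, Luo and Yu (2025b), cited below as [LLY], randomize the time at which a control law is activated, and apply this to irreversible reinsurance. The distribution of the activation time is an equilibrium, in the spirit of Liang et al. (2024), of a time-inconsistent *outer problem*. Proposition 4.6 of [LLY] shows that any equilibrium value is within $O(\lambda)$ of the unregularized value, and their experiment suggests that the randomization helps learning.

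That estimate bounds the price of randomizing, but it does not say how often the randomization changes what the learner observes. One may also hope to improve the scheme by enlarging the class of strategies. Mixed stopping rules (Christensen and Lindensjö, 2020; Bodnariu et al., 2022) and exploding control rates (Bodnariu et al., 2025) produce new equilibria in related problems. Recent low-temperature results under time-inconsistency concern the limits of regularized equilibria (Wang et al., 2026) and their sensitivity to model error (Wu, 2026), for regular controls. We know of no earlier estimate of the amount of exploration in the outer problem.

We study the *exploration probability*, the probability that the state reaches the reinsurance boundary before activation. Throughout, the state starts below the boundary and $\lambda\downarrow0$. Unless stated otherwise, the entropy satisfies conditions (E1) and (E2) of Section 2. There are three contributions.

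First, we prove that the exploration probability is at most $\exp\{-(1-o(1))\ln^2(1/\lambda)/(2\kappa)\}$, which is smaller than every power of $\lambda$. The proof uses only the upper inequality in Proposition 4.6 of [LLY], so it covers mixed and history-dependent strategies too. We then construct time-dependent singular control laws that attain the constant $\kappa$ and are mild equilibria.

Second, we find the sharp constant $\ln(1+\sqrt2)$ for memoryless rules, with arbitrary activation intensities and local-time pushes. It arises as a distance in the hyperbolic plane. The time-homogeneous single-boundary laws used in the algorithm of [LLY] do much worse: under the same inequality, they explore with probability $O(e^{-1/(C\lambda)})$ for the Shannon entropy. If (E2) is replaced by a power singularity, a polynomial rate is recovered, and we identify its exponent.

Third, we obtain a lower bound for adaptive learners that know the volatility and use such strategies. They need $\exp\{(1-o(1))\ln^2(1/\lambda)/(2\kappa)\}$ episodes on average to explore once. The critical annealing schedule is $\lambda_j=\exp\{-\sqrt{2\kappa\ln j}\}$.

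The squared logarithm has a simple origin. The outer objective charges a delay at its unconditional mean cost, even if the rule would have activated on the costly paths. At distance $y$ from the boundary, a delay $y^2$ is charged about $y^3$ and earns about $\lambda y^2$. It is therefore tolerated only with probability about $\lambda/y$. Crossing faster is also unlikely, and this conflict recurs at every scale between $\lambda$ and $1$.

Our sharpness statements concern mild equilibria. We do not claim that the constructed rules satisfy the first-order condition in Definition 4.2 of [LLY]. For equilibria in that sense we prove the upper bounds only.

Section 2 sets up the problem and collects basic estimates. Section 3 treats general strategies. Section 4 considers time-homogeneous rules and other entropies, and Section 5 gives the consequences for learning. The result on memoryless rules is proved in Section 6.

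## 2 Randomized Activation and the Outer Problem

### 2.1 The two-stage formulation

Let $B$ be a Brownian motion in a filtration $\{\mathcal F_t\}$ that satisfies the usual conditions and may be larger than the filtration of $B$. Let $Z$ be uniform on $[0,1]$ and independent of $\mathcal F_\infty$. The uncontrolled exposure is $X_t=x_0+\mu t+\sigma B_t$. The insurer chooses a non-decreasing process $\xi$ to minimize
$$\mathbb E\int_0^\infty e^{-\beta t}\big(e^{a(X_t-\xi_t)}dt+c\,d\xi_t\big),$$
where $a,c,\sigma,\beta>0$, $\mu\in\mathbb R$, and $1/C_a:=\beta-\mu a-\frac12\sigma^2a^2>0$. Put
$$b=\frac{\sqrt{\mu^2+2\beta\sigma^2}-\mu}{\sigma^2},\qquad \hat x=\frac1a\ln\frac{bc}{a(b-a)C_a}.$$
By Section 3 of [LLY], it is optimal to reflect the exposure downwards at $\hat x$. The value function $\Phi$ is $C^2$. It equals $C_a\big(e^{ax}-\frac{a^2}{b^2}e^{a\hat x+b(x-\hat x)}\big)$ for $x\le\hat x$, and is affine with slope $c$ for $x\ge\hat x$.

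If reflection is switched on after a deterministic delay $t$, Itô's formula gives the cost
$$\Psi(x,t)=\Phi(x)+\int_0^te^{-\beta s}\,\mathbb E_xI(X_s)\,ds,\qquad I(x)=\big[e^{ax}-e^{a\hat x}-\beta c(x-\hat x)\big]1_{\{x\ge\hat x\}}.\tag{2.1}$$
The function $I$ is convex, with $I'(\hat x+)=\frac12abc\sigma^2>0$.

An *activation strategy* is an adapted, non-decreasing, càdlàg process $\eta$ with values in $[0,1]$. It switches reflection on at $\tau^\eta=\inf\{t:\eta_t\ge Z\}$. Given $X_t=x$ and $\eta_{t-}=z$, the outer objective (4.2) of [LLY] is
$$J(x,t,z;\eta)=\mathbb E_{x,t,z}\Big[\int_{[t,\infty]}\Psi(x,r-t)\,d\eta_r-\lambda\int_t^\infty e^{-\beta(r-t)}\mathcal E(\eta_r)\,dr\Big].\tag{2.2}$$
Mass that is never activated is placed at $r=\infty$.

We use the variables
$$S=1-\eta,\qquad H(u)=\mathcal E(1-u)-\mathcal E(1),\qquad Y=(\hat x-X)/\sigma.$$
Thus $Y$ is a Brownian motion with drift $m=-\mu/\sigma$. **We assume throughout that $x_0<\hat x$**, so $y_0:=Y_0>0$. Write $i(y)=I(\hat x-\sigma y)$ and $g(y,s)=\mathbb E_y\,i(Y_s)$. Since $I(x)\le e^{ax}$,
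$$0\le e^{-\beta s}g(y,s)\le e^{a(\hat x-\sigma y)}e^{-s/C_a}.\tag{2.3}$$
By (2.1) and Fubini's theorem, with $y=(\hat x-x)/\sigma$,
$$J(x,t,z;\eta)-(1-z)\Phi(x)+\frac\lambda\beta\mathcal E(1)=\mathbb E_{x,t,z}\int_0^\infty e^{-\beta s}\big[S_{t+s}\,g(y,s)-\lambda H(S_{t+s})\big]ds.\tag{2.4}$$

We use two conditions on the entropy, the first of which is always in force.

- **(E1)** $\mathcal E$ is continuous and concave on $[0,1]$, and is not maximized at $1$.
- **(E2)** $H(u)\le Cu\ln^\alpha(e/u)$ on $(0,1]$, for some $C>0$ and $\alpha\ge0$.

The binary Shannon entropy and the cumulative residual entropy $-(1-z)\ln(1-z)$ satisfy both, with $\alpha=1$. The entropy $z(1-z)$ satisfies both with $\alpha=0$.

### 2.2 Acceptability and the exploration probability

**Definition 2.1** (Acceptable strategy). A strategy is *$\lambda$-acceptable* if, for every $t\ge0$,
$$\mathbb E\Big[\int_0^\infty e^{-\beta s}\big[S_{t+s}\,g(Y_t,s)-\lambda H(S_{t+s})\big]ds\,\Big|\,\mathcal F_t\Big]\le0\quad\text{a.s.}\tag{2.5}$$

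By (2.4), this says that the agent never strictly prefers immediate full activation to continuing. Inequality (2.5) extends to any stopping time, on the event that it is finite. To see this, approximate the stopping time from above by dyadic ones, and use right-continuity, (2.3) and dominated convergence.

**Definition 2.2** (Rules and mild equilibria). A *rule* assigns a strategy to every initial triple $(x,t,z)$, so that, given $\mathcal F_r$, the continuation of $(X,\eta)$ is distributed as if started afresh from $(X_r,r,\eta_r)$. Let $V(x,t,z)$ be its cost (2.2). The rule is a *mild equilibrium* if
$$V(x,t,z)\le(z'-z)\Phi(x)+V(x,t,z')\qquad\text{for all }x,t\text{ and }z\le z'\le1.\tag{2.6}$$
It is *acceptable* if (2.6) holds for $z'=1$.

An acceptable rule generates a $\lambda$-acceptable strategy. Condition (2.6) is the gradient constraint $\Phi+V_z\ge0$ in the extended HJB system of [LLY]. It adapts the equilibrium notion for stopping of Huang and Nguyen-Huu (2018), which Bayraktar et al. (2021) call mild.

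**Remark 1.** Every equilibrium law in the sense of [LLY] is acceptable. Deviating to $\eta\equiv1$ is allowed there, and this deviation gives (2.6) with $z'=1$. This is the upper inequality in their Proposition 4.6. We make no use of their existence theorem.

**Definition 2.3** (Exploration probability). Let $T=\inf\{t:Y_t=0\}$. For a strategy started from $(x_0,0,0)$, set
$$p(\eta)=\mathbb P(T<\tau^\eta)=\mathbb E[S_T;\,T<\infty].$$

On $\{\tau^\eta\le T\}$, the randomized and non-randomized controls coincide forever. On $\{T<\tau^\eta\}$, the exposure enters $(\hat x,\infty)$, which it never does without randomization. Hence $p(\eta)$ is also the total variation distance between the laws of the two controlled processes.

### 2.3 Preliminary estimates

Constants $C$, and those implicit in $O(\cdot)$, may depend on the model, $x_0$, the entropy, and auxiliary parameters $\varepsilon$ and $n$. They never depend on the strategy, on $\lambda$, or on the small parameter $k$ introduced below. We write
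$$L=\ln(1/k),\qquad \ell=\ln(1+\sqrt2),\qquad \kappa=1+\sqrt2+\ell.$$
Since $\sinh\ell=1$ and $2/(1-e^{-2\rho})=1+\coth\rho$,
$$\frac2{1-e^{-2\ell}}=1+\sqrt2,\qquad \min_{\rho>0}\Big(\rho+\frac2{1-e^{-2\rho}}\Big)=\kappa<4.\tag{2.7}$$

**Lemma 2.4.** *For $\varepsilon\in(0,1]$ and $y\in[0,1]$,*
$$g(y,s)\ge C^{-1}\sqrt s\,e^{-(1+\varepsilon)y^2/(2s)},\qquad 0<s\le1,\tag{2.8}$$
$$\int_0^te^{-\beta s}g(y,s)\,ds\ge C^{-1}y^3e^{-(1+\varepsilon)y^2/(2t)},\qquad t>0.\tag{2.9}$$

*Proof.* The density of $Y_s$ at $-w$ is
$$(2\pi s)^{-1/2}\exp\{-(y+w)^2/(2s)-m(y+w)-m^2s/2\}.\tag{2.10}$$
Use $i(-w)\ge w/C$ and $(y+w)^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)w^2$, and integrate over $0\le w\le\sqrt s$. This gives (2.8).

For (2.9), apply (2.8) with $\varepsilon/2$, rescale time by $y^2$, and put $\rho=t/y^2$. It remains to note that
$$e^{(1+\varepsilon)/(2\rho)}\int_0^{\rho\wedge1}\sqrt s\,e^{-(1+\varepsilon/2)/(2s)}ds$$
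is positive and continuous, tends to infinity as $\rho\downarrow0$, and is bounded away from zero for $\rho\ge1$. ∎

**Lemma 2.5.** *There is $K\ge1$ with the following property. Let $Kk\le y\le\frac12$, and let $f:[0,\infty)\to[0,1]$ be non-increasing. Put $G=\int_0^\infty e^{-\beta s}f(s)g(y,s)\,ds$ and $R=\int_0^\infty e^{-\beta s}f(s)\,ds$. If $G\le kR+k^3/\beta$, then $G\le Cky^2$.*

*Proof.* By monotonicity, $R\le y^2+C\int_{y^2}^1f$. By (2.8), $g(y,s)\ge y/C$ for $s\in[y^2,1]$. Hence $R\le y^2+C'G/y$. Since $G$ is finite by (2.3), the choice $K=\max(2C',1)$ gives $G\le2ky^2+2k^3/\beta\le Cky^2$. ∎

In the upper bounds, the entropy enters only through an inequality of the form
$$\lambda H(u)\le ku+k^3u_*,\qquad u\in[0,1].\tag{2.11}$$
Under (E2), this holds for small $\lambda$ with
$$k=\lambda\ln^{2\alpha+1}(1/\lambda),\qquad u_*=e^{-\ln^2(1/\lambda)}.\tag{2.12}$$
Indeed, $\lambda H(u)\le ku$ for $u\ge u_*^2$, while $\lambda H(u)\le Cu^{3/4}\le k^3u_*$ for $u<u_*^2$. For this choice, $L\sim\ln(1/\lambda)$.

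Our constructions have the form
$$S_r=\big((1-z)\wedge u_0\big)M_{t,r},\qquad M_{t,r}=1_{\{r<\zeta\}}\exp\Big\{-\int_t^rh(Y_s)\,ds\Big\}.\tag{2.13}$$
Here $h\ge0$ is bounded, and $\zeta$ is the first time $r\ge t$ at which $(Y_r,r)$ lies outside a given relatively open set.

**Lemma 2.6.** *Suppose that $\lambda H(u)-ku$ is non-decreasing on $[0,u_0]$. Suppose also that, for every $(y,t)$, the function $f(s)=\mathbb E_{y,t}M_{t,t+s}$ satisfies $\int_0^\infty e^{-\beta s}f(s)[g(y,s)-k]\,ds\le0$. Then (2.13) is a mild equilibrium.*

*Proof.* With $u=(1-z)\wedge u_0$, the right side of (2.4) is
$$u\int_0^\infty e^{-\beta s}f(s)[g(y,s)-k]\,ds-\mathbb E\int_0^\infty e^{-\beta s}\big[\lambda H(uM_{t,t+s})-kuM_{t,t+s}\big]ds.$$
This is non-increasing in $u$, which is (2.6). ∎

We prepare this criterion for the two main constructions. By (E1), there are $u_0\in(0,1)$ and $c_0>0$ such that $H(u)-c_0u$ is non-decreasing on $[0,u_0]$. In those constructions we take $k=c_0\lambda$.

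Let $\delta$ be a fixed multiple of $k$, small enough that $i(-2\delta)\le k/4$ for small $k$. Shift the state to $\tilde Y=Y+2\delta$, so that $T$ is the time at which $\tilde Y$ hits $2\delta$. Put $\tilde\imath(y)=y^-e^{a\sigma y^-}$ and $\tilde g(y,s)=\mathbb E[\tilde\imath(\tilde Y_s)\mid\tilde Y_0=y]$. Then $i(y)\le k/4+C_*\tilde\imath(y+2\delta)$ for a constant $C_*$.

It therefore suffices to check, for every starting point $(y,t)$ of $\tilde Y$, that
$$\int_0^\infty e^{-\beta s}f(s)\big[C_*\tilde g(y,s)-\tfrac34k\big]ds\le0.\tag{2.14}$$
From (2.10) and $(y+w)^2\ge y^2+w^2$, we also have
$$\tilde g(y,s)\le C\sqrt s\,e^{-y^2/(2s)},\qquad 0\le y\le\bar y:=y_0+2,\quad 0<s\le1.\tag{2.15}$$

## 3 Maximal Exploration under General Strategies

**Theorem 3.1.** *Assume $x_0<\hat x$, (E1) and (E2). Let $p^{\rm all}(\lambda)$ be the supremum of $p(\eta)$ over all $\lambda$-acceptable strategies. Then*
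$$\lim_{\lambda\downarrow0}\frac{\ln p^{\rm all}(\lambda)}{\ln^2(1/\lambda)}=-\frac1{2\kappa}.$$
*The limit is unchanged if the supremum is restricted to time-dependent auxiliary singular control laws that are mild equilibria.*

### 3.1 The upper bound

The upper bound follows from (2.12) and the next proposition, which does not need (E2).

**Proposition 3.2.** *Suppose that (2.11) holds with some $u_*>0$. Then every $\lambda$-acceptable strategy satisfies*
$$p(\eta)\le u_*+\exp\{-(1-o(1))L^2/(2\kappa)\},$$
*where $o(1)\to0$ as $k\downarrow0$, uniformly in $\lambda$, $u_*$ and $\eta$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and an integer $n\ge1$. Define levels
$$d_j=(y_0\wedge\tfrac12)e^{-j\theta},\qquad\theta=\ell/n,\qquad j\ge0.$$
Let $\bar n$ be the number of levels with $d_j\ge Kk$, so $\bar n\theta=L+O(1)$. Let $T_j$ be the time at which $Y$ hits $d_j$, and set
$$\bar S_j=S_{T_j}1_{\{T_j<\infty,\ S_{T_j}>u_*\}},\qquad\bar S=S_T1_{\{T<\infty,\ S_T>u_*\}}.$$
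Then $\bar S\le\bar S_{j+1}\le\bar S_j$ and $p(\eta)\le u_*+\mathbb E\bar S$.

**Step 1: Slow passages require activation.** Let $j<\bar n$. On $\{\bar S_j>0\}$, put $f(s)=\mathbb E[S_{T_j+s}\mid\mathcal F_{T_j}]/S_{T_j}$. By (2.5) at $T_j$ and (2.11), Lemma 2.5 applies to $f$ and gives
$$\mathbb E\Big[\int_0^\infty e^{-\beta s}S_{T_j+s}\,g(d_j,s)\,ds\,\Big|\,\mathcal F_{T_j}\Big]\le Ckd_j^2\,\bar S_j.$$
For $s\le T_{j+n}-T_j$ we have $S_{T_j+s}\ge\bar S_{j+n}$. Hence (2.9) yields
$$\mathbb E\big[\bar S_{j+n}e^{-(1+\varepsilon)R_j}\mid\mathcal F_{T_j}\big]\le\frac{Ck}{d_j}\bar S_j,\qquad R_j:=\frac{d_j^2}{2(T_{j+n}-T_j)}.\tag{3.1}$$
This also holds trivially on $\{\bar S_j=0\}$.

Iterate (3.1) over the indices $j<\bar n$ in one residue class modulo $n$. Along the class, $\ln(d_j/k)$ decreases from $L+O(1)$ to $O(1)$ in steps of $\ell$. The product of the factors $Ck/d_j$ is therefore $\exp\{-L^2/(2\ell)+O(L)\}$. Averaging over the $n$ classes and using the convexity of the exponential, we get
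$$\mathbb E\big[\bar Se^{-(1+\varepsilon)\bar R}\big]\le e^{-L^2/(2\ell)+O(L)},\qquad\bar R:=\frac1n\sum_{j<\bar n}R_j.\tag{3.2}$$

**Step 2: Fast passages are unlikely.** On $\{T<\infty\}$, put
$$t_j=T_{j+1}-T_j,\qquad Q=\sum_{j<\bar n+n}\frac{(d_j-d_{j+1})^2}{2t_j}.$$
Without drift, the variables $(d_j-d_{j+1})^2/t_j$ are independent and $\chi^2_1$-distributed. The drift multiplies the density of $t_j$ by at most $e^{|m|(d_j-d_{j+1})}$. Thus
$$\mathbb E\big[e^{(1-\varepsilon)Q};\,T<\infty\big]\le e^{|m|}\varepsilon^{-(\bar n+n)/2}=e^{O(L)}.\tag{3.3}$$

**Step 3: Comparison of $\bar R$ and $Q$.** The weights
$$w_l=e^{-2l\theta}\,\frac{1-e^{-2\theta}}{1-e^{-2\ell}},\qquad0\le l<n,$$
sum to one and satisfy $d_j^2w_l=d_{j+l}^2w_0$. By the Cauchy–Schwarz inequality,
$$R_j\le\sum_{l<n}\frac{d_j^2w_l^2}{2t_{j+l}}=w_0\sum_{l<n}w_l\frac{d_{j+l}^2}{2t_{j+l}}.$$
Summing over $j$ gives $\bar R\le\gamma_nQ$, where by (2.7)
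$$\gamma_n=\frac{w_0}{n(1-e^{-\theta})^2}\longrightarrow\frac{1+\sqrt2}{\ell}\qquad\text{as }n\to\infty.$$

Now split according to whether $Q>L^2/(2\kappa)$. By (3.3) and (3.2),
$$\mathbb E\bar S\le\exp\Big\{-\frac{1-\varepsilon}{2\kappa}L^2+O(L)\Big\}+\exp\Big\{\Big(\frac{(1+\varepsilon)\gamma_n}{2\kappa}-\frac1{2\ell}\Big)L^2+O(L)\Big\}.$$
Both coefficients of $L^2$ tend to $-1/(2\kappa)$ as $\varepsilon\downarrow0$ and $n\to\infty$. ∎

### 3.2 A singular control law attaining the bound

The law keeps a fraction $u_0$ inactive while the state follows a narrow tube towards the boundary. Take $k$, $u_0$, $\delta$ and $\tilde Y$ as at the end of Section 2.3. Fix $\varepsilon>0$, let $\lambda$ be small, and define
$$N(y)=\frac1\kappa\ln\frac y\delta+\varepsilon L,\qquad\dot\phi=-\frac{2N(\phi)}\phi,\qquad\phi(0)=\tilde Y_0.$$
On $[\delta,\bar y]$ we have $\varepsilon L\le N\le CL$. Let $t_*$ be the time at which $\phi=\delta$. Since $\frac d{dt}\phi^2=-4N(\phi)$,
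$$t_*-t\le\phi(t)^2/(4\varepsilon L).\tag{3.4}$$

Put $\omega=L^{-1/2}$ and
$$\mathcal T=\{(y,t):0\le t<t_*,\ |y-\phi(t)|<\omega\phi(t)\}.$$
We use (2.13) with $h=0$, where $\zeta$ is the exit time of $(\tilde Y_r,r)$ from $\mathcal T$. In the terminology of [LLY, Remark 3], this is the right-continuous control generated by the waiting region $\{z=1\}\cup(\mathcal T\times(1-u_0,1])$. The exit times from $\mathcal T$ and from its closure agree almost surely, because the sides of the tube are smooth.

*Proof of the lower bound in Theorem 3.1.*

**Step 1: Survival in the tube.** For $(y,t)\in\mathcal T$ and $t<t'<t_*$, let
$$\mathcal A(t,t')=\frac12\int_t^{t'}\dot\phi^2\,dr=\int_{\phi(t')}^{\phi(t)}N(w)\frac{dw}w.$$
Let $\pi$ be the probability that a driftless Brownian motion, started from $y-\phi(t)$ at time $t$, stays in $(-\omega\phi,\omega\phi)$ up to time $t'$. We claim that
$$\mathbb P_{y,t}(\zeta>t')=\pi\exp\Big\{-\mathcal A(t,t')+O\Big(\sqrt L\Big[1+\ln\frac{\phi(t)}{\phi(t')}\Big]\Big)\Big\}.\tag{3.5}$$

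The process $D=\tilde Y-\phi$ has drift $m-\dot\phi$. Its Cameron–Martin density is
$$\exp\Big\{\int_t^{t'}(m-\dot\phi)\,dD-\mathcal A(t,t')+O(1)\Big\}.$$
Integrate by parts on the event $|D|<\omega\phi$. The boundary terms are $O(\omega L)$. The remaining integral is at most $C\omega L\ln(\phi(t)/\phi(t'))$ in absolute value, because $|\ddot\phi|\le CL|\dot\phi|/\phi^2$. This proves (3.5).

**Step 2: The law is a mild equilibrium.** We check (2.14), which is trivial outside $\mathcal T$. Fix $(y,t)\in\mathcal T$, and put
$$\varphi=\phi(t),\qquad s_0=\varphi^2/L^2,\qquad f(s)=\mathbb P_{y,t}(\zeta>t+s).$$
For $s\le s_0$, (2.15) gives $C_*\tilde g(y,s)\le Ce^{-L^2/8}\le k/4$. The interval $[0,s_0]$ therefore contributes at most $-ks_0f(s_0)/4$ to (2.14).

Since $f(s)=0$ for $s\ge t_*-t$, it remains to consider $s_0<s<t_*-t$. Set
$$\rho=\min\Big\{4,\ \ln\frac\varphi{\phi(t+s)}\Big\},\qquad N_1=N(\varphi)-\frac4\kappa.$$
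We have $\phi(t+s_0)^2\ge\varphi^2(1-C/L)$, so $\mathcal A(t,t+s_0)=O(1)$. Apply the Markov property at $t+s_0$. Then apply (3.5), with $\pi\le1$, up to the time at which $\phi=\varphi e^{-\rho}$. This gives
$$f(s)\le f(s_0)\,e^{-N_1\rho+O(\sqrt L)}.$$

If $\rho<4$, then $4N_1s\le\varphi^2(1-e^{-2\rho})$. Together with $y\ge(1-\omega)\varphi$ and (2.7), this gives
$$N_1\rho+\frac{y^2}{2s}\ge(1-\omega)^2N_1\Big(\rho+\frac2{1-e^{-2\rho}}\Big)\ge\kappa N(\varphi)-O(\sqrt L).$$
If $\rho=4$, the same final bound holds because $\kappa<4$. In both cases,
$$f(s)e^{-y^2/(2s)}\le f(s_0)\frac\delta\varphi\,e^{-\kappa\varepsilon L+O(\sqrt L)}.$$
By (2.15) and (3.4), the times $s>s_0$ contribute at most $Ck\varphi^2f(s_0)e^{-\kappa\varepsilon L+O(\sqrt L)}$ to (2.14). For large $L$ this is at most $ks_0f(s_0)/4$, uniformly in $(y,t)$. Hence (2.14) holds.

**Step 3: The exploration probability.** Let $\phi(t')=3\delta/2$. On $\{\zeta>t'\}$ we have $\tilde Y_{t'}<2\delta$, so $T<\zeta$. We bound $\pi$ in (3.5) from below, for the starting point $(\tilde Y_0,0)$.

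Cut $[0,t']$ into $O(L)$ pieces at the times when $\phi$ halves. A complete piece that begins at $\phi=\varphi$ has length comparable to $(\omega\varphi)^2$. Start a Brownian motion in $[-\omega\varphi/4,\omega\varphi/4]$. By scaling, with probability at least $1/C$ it stays in $(-\omega\varphi/2,\omega\varphi/2)$ during the piece and ends in $[-\omega\varphi/8,\omega\varphi/8]$. On the last piece only the staying condition is needed. Thus $\pi\ge e^{-O(L)}$.

Finally, $\mathcal A(0,t')=L^2/(2\kappa)+\varepsilon L^2+O(L)$. Therefore
$$p(\eta)\ge u_0\exp\{-L^2/(2\kappa)-\varepsilon L^2-O(L^{3/2})\}.$$
Since $\varepsilon$ is arbitrary, Theorem 3.1 follows. ∎

## 4 Time-Homogeneous Rules and the Choice of Entropy

The tube law uses a clock. We now consider two classes of rules that do not.

A rule is *memoryless* if, when started at time $0$, it has the form
$$S_t=\big((1-z)\wedge u_0\big)M_t,\qquad M_t=1_{\{t<\zeta\}}e^{-A_t},\qquad A_t=\int l_t^y\,\nu(dy),$$
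and is defined by time translation at other starting times. Here $u_0\in(0,1]$, $\zeta$ is the entry time of $Y$ into a closed set $F$, $\nu$ is a locally finite measure on $\mathbb R\setminus F$, and $l_t^y$ is the occupation density of $Y$. These $M$ are exactly the survival functions of Markovian randomized stopping times; see Décamps et al. (2024, Theorem 2.5). After the initial jump, the hazard depends neither on time nor on the activated fraction.

**Theorem 4.1.** *Assume $x_0<\hat x$, (E1) and (E2). Let $p^{\rm mem}(\lambda)$ be the supremum of $p(\eta)$ over acceptable memoryless rules. Then*
$$\lim_{\lambda\downarrow0}\frac{\ln p^{\rm mem}(\lambda)}{\ln^2(1/\lambda)}=-\frac1{2\ln(1+\sqrt2)}.$$
*The limit is unchanged if the supremum is restricted to memoryless mild equilibria.*

The proof is in Section 6.

The algorithm in Section 6 of [LLY] uses *single-boundary laws*. These generate the right-continuous version of $\eta_r=z\vee\sup_{t\le s\le r}\Gamma(X_s)$, where $\Gamma:\mathbb R\to[0,1]$ is lower semicontinuous.

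**Proposition 4.2.** *Assume $x_0<\hat x$, (E1) and (E2), and let $\lambda$ be small. An acceptable single-boundary law has $p(\eta)=0$ if $\alpha=0$, and $p(\eta)\le\exp\{1-(C\lambda)^{-1/\alpha}\}$ if $\alpha>0$.*

*Proof.* Let $u=1-\sup_{(x_0,\hat x)}\Gamma$. Then $p(\eta)\le u$, so suppose that $u>0$. Start the law from $y=y_0/2$ and $z=1-u$. We have $S=u$ until the exit time $\varsigma$ of $Y$ from $(0,y_0)$. Acceptability gives
$$u\int_0^\infty e^{-\beta s}\,\mathbb P_{y_0/2}(\varsigma>s)\,g(y_0/2,s)\,ds\le\frac\lambda\beta\max_{[0,u]}H\le C\lambda u\ln^\alpha(e/u).$$
The integral is a positive constant, so $1\le C\lambda\ln^\alpha(e/u)$. Both assertions follow. ∎

Polynomial rates require a more singular entropy.

**Proposition 4.3.** *Assume $x_0<\hat x$ and (E1). Suppose that $C^{-1}u^\gamma\le H(u)\le Cu^\gamma$ near $0$, for some $\gamma\in(0,1)$. Then $p^{\rm all}(\lambda)=\lambda^{1/(1-\gamma)+o(1)}$, and single-boundary mild equilibria attain this exponent.*

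*Proof.* By Young's inequality, (2.11) holds with $u_*=C\lambda^{1/(1-\gamma)}k^{-3-\gamma/(1-\gamma)}$. Apply Proposition 3.2 with $k=\lambda^\varepsilon$, and let $\varepsilon\downarrow0$. This gives the upper bound.

For the lower bound, use (2.13) with $h=0$ and with $\zeta$ the exit time of $Y$ from $(-1,y_0+1)$. This is a single-boundary law. For $y$ in that interval and non-increasing $f\ge0$, (2.3) gives
$$\int_0^\infty e^{-\beta s}fg\,ds\le C\int_0^1f\,ds+Cf(1)\le K_1\int_0^\infty e^{-\beta s}f\,ds$$
with a constant $K_1$. For a large fixed $n$ and small $u$, concavity gives
$$H'(u-)\ge\frac{H(nu)-H(u)}{(n-1)u}\ge C^{-1}u^{\gamma-1}.$$
Hence Lemma 2.6 applies with $k=K_1$ and with $u_0$ a small constant multiple of $\lambda^{1/(1-\gamma)}$. Finally, $p(\eta)=u_0\,\mathbb P(T<\zeta)\ge u_0/C$. ∎

## 5 Consequences for Episodic RL

Consider a learner who knows $\sigma$, $\beta$ and $c$. She runs episodes from $x_0$ on a fixed interval $[0,t_{\max}]$, at deterministic temperatures $\lambda_j$. Before episode $j$ she uses the past data, in any way, to choose a model $(\mu_j,a_j)$. The model lies in a fixed compact set of parameters that satisfy the standing assumptions, including $x_0<\hat x$.

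She then uses the boundary of that model and an activation strategy that is $\lambda_j$-acceptable in that model. The strategy may depend on the observed path and on independent randomness. The true drift may differ from $\mu_j$. The episode *explores* if the state reaches the chosen boundary before activation and before $t_{\max}$.

**Corollary 5.1.** *Assume (E1) and (E2).*

*(i) If $\lambda_j\equiv\lambda$, the expected index of the first exploring episode is at least $\exp\{(1-o(1))\ln^2(1/\lambda)/(2\kappa)\}$ as $\lambda\downarrow0$.*

*(ii) If $\lambda_j\to0$ and $\liminf_j\ln^2(1/\lambda_j)/\ln j>2\kappa$, then almost surely only finitely many episodes explore. This covers $\lambda_j=j^{-r}$ for every $r>0$.*

*(iii) If $\lambda_j\to0$ and $\limsup_j\ln^2(1/\lambda_j)/\ln j<2\kappa$, then for a correctly specified model there are mild equilibria under which infinitely many independent episodes explore almost surely.*

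*Proof.* With $\sigma$ and $\beta$ fixed, the constants in Proposition 3.2 require only an upper bound on $|m|$ and positive lower bounds on $y_0$ and $I'(\hat x+)$. They are therefore uniform over the compact set.

Condition on the past episodes. Let $D$ be the Girsanov density, on $[0,t_{\max}]$, of the true law with respect to the chosen model. Each moment of $D$ is bounded uniformly over the compact set. By Hölder's inequality, the episode explores with probability at most $\|D\|_{1/\varepsilon}\,p(\eta)^{1-\varepsilon}$, for any $\varepsilon\in(0,1)$. This probability is therefore at most $\exp\{-(1-o(1))\ln^2(1/\lambda_j)/(2\kappa)\}$.

Comparison with a geometric variable gives (i), and the first Borel–Cantelli lemma gives (ii). For (iii), use the laws of Section 3.2 with a small $\varepsilon$. For large $j$, (3.4) gives $t_*<t_{\max}$, and the exploration probability is at least $1/j$. The second Borel–Cantelli lemma applies. ∎

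These statements are asymptotic. They do not assess the particular experiment of [LLY], which uses $\lambda=0.5$.

**Remark 2.** The loss of exploration is a property of the outer objective (2.2). By Itô's formula at $\tau^\eta$, the regularized cost that the insurer actually incurs is
$$\Phi(x_0)-\frac\lambda\beta\mathcal E(1)+\mathbb E\int_0^\infty e^{-\beta s}\big[S_sI(X_s)-\lambda H(S_s)\big]ds.$$
This is (2.3) of [LLY], evaluated at the optimal inner law. The outer objective replaces $\mathbb E[S_sI(X_s)]$ by $\mathbb E[S_s]\,\mathbb E[I(X_s)]$. The two agree for deterministic $\eta$, but not in general.

For the incurred cost, keep $S=u_0$ until $I(X)$ reaches $c_0\lambda$, and then set $S=0$. The integrand is never positive, so the analogue of (2.5) holds. The exploration probability is $u_0\mathbb P(T<\infty)$, which does not depend on $\lambda$.

## 6 On the Sharp Constant for Memoryless Rules

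This section proves Theorem 4.1. The product $\mathbb E_y[M_s]\,g(y',s)$ is an expectation for two independent Brownian motions, only the first of which is killed. This turns the problem into one about a Schrödinger operator in the plane.

Three classical devices are used. They are the representation of one-dimensional solutions by the diagonal Green function (Davies and Harrell, 1987), the logarithmic test function of Moser (1961), and exponential weights in the style of Agmon (1982). The formulas we need are derived below.

### 6.1 The upper bound

Take $k$ and $u_*$ from (2.12), and consider an acceptable memoryless rule. If $u_0\le u_*$, then $p(\eta)\le u_*$, which suffices because $2\ell>1$. If $F$ meets $[0,y_0]$, then $p(\eta)=0$. Exclude these cases, so that $\nu([0,y_0])<\infty$. Define
$$G(y,y')=\int_0^\infty e^{-\beta s}\,\mathbb E_y[M_s]\,g(y',s)\,ds.$$
Acceptability at $z=0$, (2.11) and Lemma 2.5 give
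$$G(y,y)\le Cky^2,\qquad Kk\le y\le\tfrac12.\tag{6.1}$$

**Step 1: The diagonal Green function.** Write $\mathbb E^0$ for expectation without drift, and let $q$ be the measure $2\nu(dy)+m^2dy$ on $(0,y_0)$. The function
$$w_-(y)=e^{my}\,\mathbb E_y[M_T;\,T<\infty]=\mathbb E^0_y\big[e^{-m^2T/2}M_T\big]$$
is positive and non-increasing on $[0,y_0]$. It solves $w''=qw$ in distributions, with $w_-(0)=1$. Let $w_+$ be the increasing solution with $w_+(0)=0$ and $w_+'(0+)=1$. The Wronskian of the pair is $1$.

Put $v=2w_+w_-$ and $n_\pm=\pm w_\pm'/w_\pm\ge0$. Then $n_++n_-=2/v$ and $q=n_\pm^2\pm n_\pm'$. It follows that
$$v'=2-2n_-v,\qquad|v'|\le2,\qquad v(y)\le2y,\qquad(\sqrt v)''=(q-v^{-2})\sqrt v.\tag{6.2}$$

Define
$$\Pi=-\ln w_-(y_0)=\int_0^{y_0}n_-\,dy,\qquad\Lambda=\int_k^{y_0}\frac{dy}{v(y)}.$$
Then $p(\eta)\le Ce^{-\Pi}$. Integrating the first identity in (6.2) over $[0,k]$ gives $2k\le(1+2\Pi)\max_{[0,k]}v$. Now integrate $1/v=n_-+v'/(2v)$ from a point where this maximum is attained up to $y_0$. We obtain
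$$\Lambda\le\Pi+\tfrac12\ln\big(y_0(1+2\Pi)/k\big).$$
It therefore suffices to prove that $\Lambda\ge(1-o(1))L^2/(2\ell)$. In doing so we may assume that $\Lambda\le L^2$.

**Step 2: A lower bound on the axis.** Let $r_1=(y_0\wedge1)/4$. We claim that
$$G(y,0)\ge C^{-1}v(y)^3,\qquad0<y\le r_1.\tag{6.3}$$
Write $v_0=v(y)$ and $\mathcal J=[y-v_0/4,\,y+v_0/4]\subset(0,y_0)$. On $\mathcal J$ we have $v\ge v_0/2$, so $n_+\le4/v_0$. Integrating $q=n_+'+n_+^2$ gives $\nu(\mathcal J)\le6/v_0$.

The expected occupation density at any point, up to time $s$, is at most $\sqrt s$. Hence
$$\mathbb E_yM_s\ge1-\mathbb P_y(Y\text{ leaves }\mathcal J\text{ by time }s)-6\sqrt s/v_0.$$
This is at least $1/2$ for $s\le v_0^2/C$. Since $g(0,s)\ge\sqrt s/C$ for $s\le1$, (6.3) follows.

**Step 3: A gradient estimate.** Let $\hat G=e^{m(y+y')}G$. By Girsanov's theorem, with $(Y,Y')$ a planar Brownian motion,
$$\hat G(y,y')=\mathbb E^0_{y,y'}\int_0^\infty e^{-(\beta+m^2)s}M_s\,e^{m(Y_s+Y'_s)}\,i(Y'_s)\,ds.$$
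This function is positive and locally bounded on $\Omega=(0,y_0)\times\mathbb R$.

On a disc compactly contained in $\Omega$, the Markov property expresses $\hat G$ as a harmonic function plus the Green potential of the measure
$$e^{m(y+y')}i(y')\,dy\,dy'-\hat G\,\big[\nu(dy)+(\beta+m^2)dy\big]dy'.$$
The total variation of this measure is $O(\rho)$ on discs of radius $\rho$, for the fixed rule. Its potential is therefore continuous and has finite energy. Thus $\hat G\in C(\Omega)\cap H^1_{\rm loc}(\Omega)$, and in distributions
$$\Delta\hat G\le(q+C_0)\hat G,\qquad C_0=2\beta+m^2.$$

Let $\chi\in C_c^1(\Omega)$. Test this inequality against $v\chi^2/\hat G$. With $U=\ln\hat G$, we get
$$\int v\chi^2|\nabla U|^2-\int\chi^2v'U_y-2\int v\chi\nabla\chi\cdot\nabla U\le\int(q+C_0)v\chi^2.$$
Testing the last identity in (6.2) against $\sqrt v\,\chi^2$ gives
$$\int qv\chi^2=\int\frac{\chi^2}v-\int\frac{(v')^2}{4v}\chi^2-\int v'\chi\chi_y.$$
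Put $\Theta=U-\frac12\ln v$. The two displays combine to
$$\mathsf e:=\int v\chi^2|\nabla\Theta|^2\le\int\Big(\frac1v+C_0v\Big)\chi^2+2\int v\chi\nabla\chi\cdot\nabla\Theta.$$
Let $\mathsf a=\int\chi^2/v$ and $\mathsf b=\int v(|\nabla\chi|^2+C_0\chi^2)$. Then $\mathsf e\le\mathsf a+\mathsf b+2\sqrt{\mathsf b\mathsf e}$, so $\sqrt{\mathsf e}\le\sqrt{\mathsf a}+3\sqrt{\mathsf b}$. By the Cauchy–Schwarz inequality,
$$\int\chi^2|\nabla\Theta|\le\sqrt{\mathsf a\mathsf e}\le\mathsf a+3\sqrt{\mathsf a\mathsf b}.\tag{6.4}$$

**Step 4: Integration along circular arcs.** Use polar coordinates $(y,y')=(r\cos\vartheta,r\sin\vartheta)$. Fix $\varepsilon\in(0,\pi/12)$, let $r_0=4Kk$, and take $\chi=r^{-1/2}\chi_1(\vartheta)\chi_2(r)$. The cutoffs take values in $[0,1]$ and satisfy:

- $\chi_1=1$ on $[0,\pi/4]$, with support in $[-\varepsilon,\pi/4+\varepsilon]$;
- $\chi_2=1$ on $[r_0,r_1]$, with support in $[r_0/2,2r_1]$, and $|\chi_2'|\le C/r$.

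On the support of $\chi$ we have $k\le y\le y_0/2$. Integrating first in $y'$ gives
$$\mathsf a\le\ell_\varepsilon\Lambda,\qquad\ell_\varepsilon:=\int_{-\varepsilon}^{\pi/4+\varepsilon}\frac{d\vartheta}{\cos\vartheta}\longrightarrow\ell\quad\text{as }\varepsilon\downarrow0.$$
Since $v\le2r$, we also have $\mathsf b=O(L)$. The function $\Theta$ is absolutely continuous on almost every arc $\{r=\text{const},\ 0\le\vartheta\le\pi/4\}$. So (6.4) and $\Lambda\le L^2$ imply
$$\int_{r_0}^{r_1}\Big[\Theta(r,0)-\Theta\Big(\frac r{\sqrt2},\frac r{\sqrt2}\Big)\Big]\frac{dr}r\le\ell_\varepsilon\Lambda+O(L^{3/2}).\tag{6.5}$$

Put $\psi(y)=\ln(2y/v(y))\ge0$. By (6.1) and (6.3), the bracket in (6.5) is at least
$$\ln(r/k)-\tfrac52\psi(r)-\tfrac12\psi(r/\sqrt2)-C.$$
The inequality $\ln x\le\ln L+x/L$ gives
$$\int_k^{y_0}\psi(y)\frac{dy}y\le O(L\ln L)+\frac{2\Lambda}L=O(L\ln L).$$
The left side of (6.5) is therefore at least $L^2/2-O(L\ln L)$. Hence $\Lambda\ge L^2/(2\ell_\varepsilon)-O(L^{3/2})$. Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

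### 6.2 An activation intensity attaining the bound

Return to $k=c_0\lambda$ and the shifted state $\tilde Y$ of Section 2.3. Fix $\varepsilon>0$. On $\mathcal I=(\delta,\bar y)$, set
$$N(y)=\frac1\ell\ln\frac y\delta+\varepsilon L,\qquad h(y)=\frac{N(y)^2}{2y^2}.$$
Use (2.13) with intensity $h(\tilde Y)$, where $\zeta$ is the exit time of $\tilde Y$ from $\mathcal I$. The Agmon metric $\sqrt{2h(y)}\,|d(y,y')|$ is a slowly varying multiple of the hyperbolic metric on $\{y>0\}$. In the hyperbolic metric, the diagonal lies at distance $\ell$ from the axis $\{y'=0\}$.

Let $Y'$ be an independent Brownian motion with drift $m$, and let $\mathcal L=\frac12\Delta+m(\partial_1+\partial_2)$ be the generator of $(\tilde Y,Y')$. Define
$$\tilde G(y,y')=\mathbb E_{y,y'}\int_0^\infty e^{-\beta s}M_s\,\tilde\imath(Y'_s)\,ds,\qquad R(y)=\mathbb E_y\int_0^\infty e^{-\beta s}M_s\,ds.$$
Condition (2.14) reads $C_*\tilde G(y,y)\le\frac34kR(y)$. Steps 1 to 3 verify it for $y\in\mathcal I$ and large $L$. Outside $\mathcal I$ both sides vanish.

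**Step 1: A rough bound.** Write $w=(y')^-$ and $F_0=y^3+w^3e^{a\sigma w}$. On $\mathcal I\times\mathbb R$,
$$\mathcal LF_0+\tilde\imath(y')\le C\big[y+(w+w^3)e^{a\sigma w}\big]\le CF_0/y^2\le hF_0.$$
The middle inequality follows by treating $w\le y$ and $w>y$ separately. Itô's formula and localization give $\tilde G\le F_0$. In particular, $\tilde G(y,y')\le y^3$ for $y'\ge0$.

**Step 2: Decay near the diagonal.** Let $y\in\mathcal I$ and $|y'/y-1|\le3/L$. Start the pair from $(y,y')$, and let $\varsigma$ be the first time at which $Y'=0$ or $|\ln(\tilde Y/y)|=1$. As functions of the running point $(x,x')$, consider
$$\rho_1=\operatorname{arsinh}\frac{y'}y-\operatorname{arsinh}\frac{x'}x,\qquad\rho_2=\ln\frac xy,\qquad\rho_3=-\ln\frac xy.$$
Each vanishes at the starting point and satisfies $|\nabla\rho_j|=1/x$ and $|\Delta\rho_j|\le1/x^2$.

Before $\varsigma\wedge\zeta$ we have $N(x)\ge N(y)-1/\ell$. Set $N_1=N(y)-C_1$ with $C_1$ a large constant. On that region,
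$$\mathcal Le^{N_1\rho_j}\le\frac{N_1^2+CN_1}{2x^2}e^{N_1\rho_j}\le h(x)e^{N_1\rho_j}.$$
Thus $M\sum_je^{N_1\rho_j}$, stopped at $\varsigma$, is a non-negative supermartingale. Since $\ell<1$, we have $\max_j\rho_j\ge\ell-3/L$ at time $\varsigma$. Hence $\mathbb EM_\varsigma\le Ce^{-\ell N(y)}$.

The integrand of $\tilde G$ vanishes before $\varsigma$. The strong Markov property and Step 1 give
$$\tilde G(y,y')\le Cy^3e^{-\ell N(y)}=C\delta y^2e^{-\ell\varepsilon L}.\tag{6.6}$$

**Step 3: Comparison with $R$.** Start from $(y,y)$, and let $\varsigma$ now be the exit time from the disc of radius $y/L$ around this point. Inside the disc, $\mathcal L$ applied to the squared distance from the center is at most $3$. Itô's formula gives
$$(y/L)^2\,\mathbb E\big[e^{-\beta\varsigma}M_\varsigma\big]\le3R(y).$$
The integrand of $\tilde G$ vanishes in the disc, and (6.6) applies at the exit point whenever $M_\varsigma>0$. Therefore
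$$\tilde G(y,y)\le C\delta L^2e^{-\ell\varepsilon L}R(y)=o(k)\,R(y),$$
uniformly in $y\in\mathcal I$. The rule is a mild equilibrium.

**Step 4: The exploration probability.** Put
$$F_1(y)=\exp\Big\{\int_y^{\bar y}\big(N(x)+2|m|\bar y\big)\frac{dx}x\Big\}-1.$$
For large $L$, differentiation gives $\frac12F_1''+mF_1'\ge hF_1$ on $\mathcal I$. Also $F_1(\bar y)=0$ and $F_1(\tilde Y_0)\ge1$. Optional stopping at the exit from $(2\delta,\bar y)$ yields
$$p(\eta)\ge u_0\frac{F_1(\tilde Y_0)}{F_1(2\delta)}\ge\exp\{-L^2/(2\ell)-\varepsilon L^2-O(L)\}.$$
Since $\varepsilon$ is arbitrary, Theorem 4.1 follows. ∎

## References

S. Agmon (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

E. Bayraktar, J. Zhang and Z. Zhou (2021). Equilibrium concepts for time-inconsistent stopping problems in continuous time. *Mathematical Finance* 31.

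A. Bodnariu, S. Christensen and K. Lindensjö (2022). Local time pushed mixed stopping and smooth fit for time-inconsistent stopping problems. arXiv:2206.15124.

A. Bodnariu, K. Lindensjö and N. Rodosthenous (2025). Time-inconsistent singular control problems: Reflection and absolutely continuous controls with exploding rates. arXiv:2507.04836.

S. Christensen and K. Lindensjö (2020). On time-inconsistent stopping problems and mixed strategy stopping times. *Stochastic Processes and their Applications* 130.

E. B. Davies and E. M. Harrell (1987). Conformally flat Riemannian metrics, Schrödinger operators, and semiclassical approximation. *Journal of Differential Equations* 66.

J.-P. Décamps, F. Gensbittel and T. Mariotti (2024). Mixed Markov-perfect equilibria in the continuous-time war of attrition. arXiv:2407.04878.

J. Dianetti, G. Ferrari and R. Xu (2024). Exploratory optimal stopping: A singular control formulation. arXiv:2408.09335.

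Y. Dong (2024). Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. *SIAM Journal on Control and Optimization* 62.

Y.-J. Huang and A. Nguyen-Huu (2018). Time-consistent stopping under decreasing impatience. *Finance and Stochastics* 22.

Z. Liang, X. Luo and X. Yu (2025a). A reinforcement learning framework for some singular stochastic control problems. Preprint.

Z. Liang, X. Luo and X. Yu (2025b) [LLY]. Reinforcement learning for irreversible reinsurance problems: the randomized singular control approach. arXiv:2512.02769.

Z. Liang, X. Luo and F. Yuan (2024). Equilibria for time-inconsistent singular control problems. *SIAM Journal on Control and Optimization* 62.

X. Luo and X. Yu (2026). Policy gradient algorithm for optimal singular control problems with unknown drift and cost. arXiv:2612.40525.

J. Moser (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* 14.

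H. Wang, T. Zariphopoulou and X. Y. Zhou (2020). Reinforcement learning in continuous time and space: A stochastic control approach. *Journal of Machine Learning Research* 21.

Z. Wang, X. Yu, J. Zhang and Z. Zhou (2026). Equilibrium under time-inconsistency: A new existence theory by vanishing entropy regularization. arXiv:2603.10321.

C.-H. Wu (2026). Feedback cycles in exploratory equilibria. arXiv:2607.18128.
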